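\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PAR}{\mathrm{PAR}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\title{The Smallest Possible Value of Prediction\\ in Targeting with Gaussian Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner who can treat only an $\alpha$ fraction of a population gains little from better predictions in the probit model. By a result of Perdomo, raising the observed share of the latent variance from $s$ to $s'$ increases welfare by $\alpha^{1/(1-s)+o(1)}$, so that the prediction-access ratio diverges as $\alpha\to0$. We determine how far this exponent can be pushed. Let the outcome be any $[0,1]$-valued function of any number of independent Gaussian scores. Fix $0<s<s'<1$, and suppose that the variance explained by the current predictor is bounded below. Then the smallest possible gain from prediction is $\alpha^{\kappa+o(1)}$, where
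\[
\kappa=1+\frac{s}{1-s}\cdot\frac{\artanh\eta}{\eta},\qquad \eta=\sqrt{\frac{1-s'}{1-s}}.
\]
This exponent is strictly larger than the probit one, and binary outcomes arbitrarily close to the probit model attain it. Among monotone outcomes, the probit exponent cannot be improved. The lower bound rests on a sharp, dimension-free Harnack inequality for solutions of the heat equation that change sign.
\end{abstract}

\section{Introduction}

An agency that allocates a scarce good can spend its next dollar on serving more people, or on learning more about whom to serve. Perdomo \cite{P} compares these options through the \emph{prediction-access ratio} (PAR), which is the welfare gained by expanding access divided by the welfare gained by improving prediction. Suppose that an $\alpha$ fraction of the population can be treated. Per unit of added access, the ratio grows like $1/\alpha$ in a Gaussian linear model. In the probit model it grows faster, like $\alpha^{-1/(1-s)}$, where $s$ is the observed share of the variance of the latent score.

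The probit result is the strongest case for access in that paper, and it has a simple cause. When $\alpha$ is small, nearly everyone who is treated already benefits, so new features have few mistakes to correct. This explanation suggests that the probit model is extremal. For Boolean outcomes with small influences, no function lets a planner become certain at a faster rate than a threshold does \cite{MOO}.

However, a planner who collects only some of the missing features can correct only some of the mistakes. The new features might be informative for the population at large and still say almost nothing about the people near the eligibility cutoff. We therefore ask:
\begin{center}
\emph{How little can better prediction be worth, and is the probit model the extreme case?}
\end{center}
We answer both questions, at the level of exponents, for bounded outcomes driven by Gaussian scores.

\subsection{Overview of Framework \& Contributions}

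We keep the Gaussian features and the targeting problem of \cite{P}, and drop the assumption on functional form. The welfare improvement $w\in[0,1]$ may depend in any way on any number of independent linear scores. The planner observes a share $s$ of the variance of each score. Collecting more features raises this share to $s'<1$, and raises the optimal welfare by an amount $g(\alpha)$. Throughout, $s$ and $s'$ are fixed and $\alpha$ is small.

A unit of added access is worth a constant amount, so the size of the ratio is governed by $g(\alpha)$. Two exponents appear:
\begin{equation}\label{eq:kappa}
\kappa_0=\frac1{1-s},\qquad \kappa=1+\frac{s}{1-s}\cdot\frac{\artanh\eta}{\eta},\qquad\text{where }\ \eta=\sqrt{\frac{1-s'}{1-s}}.
\end{equation}
The first is the probit exponent. In the second, $\eta$ is the factor by which the new features shrink the residual standard deviation. Since $\artanh\eta>\eta$, we have $\kappa>\kappa_0$.

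\begin{theorem}[Informal]
In this setting, suppose that the variance explained by the current predictor is bounded below. Then $g(\alpha)\ge\alpha^{\kappa+o(1)}$, uniformly over the outcome function and the number of scores. If the outcome is also monotone in each score, then $g(\alpha)\ge\alpha^{\kappa_0+o(1)}$.
\end{theorem}

The probit model matches the second bound. Our other main result is a construction that matches the first.

\begin{theorem}[Informal]
There are binary outcomes, arbitrarily close to the probit model in total variation, with $g(\alpha)=\alpha^{\kappa+o(1)}$. One score suffices if the outcome function may depend on $\alpha$. With countably many scores, a single population attains this rate as $\alpha\to0$.
\end{theorem}

Per unit of added access, the largest prediction-access ratio in this class is thus $\alpha^{-\kappa+o(1)}$.

\subsection{Implications \& Limitations}

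The results in \cite{P} give conditions under which a predictor is good enough, in the sense that access is the better investment. Our lower bound is a converse that needs no model of the outcome. Once the cost of a unit of access exceeds the cost of the new features by a factor $\alpha^{-\kappa-o(1)}$, prediction is the better investment for every population in the class. For monotone outcomes, the probit calculation already gives the right exponent for this threshold.

\paragraph{Size of the Improvement.} Our constants depend on $s$ and $s'$, and we do not treat steps $s'-s$ that shrink with $\alpha$. Some such restriction is needed. As $s'\downarrow s$, the exponent $\kappa$ diverges like $\frac{s}{2(1-s)}\log\frac1{s'-s}$, so no single power of $\alpha$ serves for all step sizes.

\paragraph{Scope of the Model.} The planner knows the population distribution and acts optimally. Outcomes are bounded, so we generalize the probit model of \cite{P} and not the linear one. The extremal populations are finely tuned. They mark the limit of what can be proved, and we do not suggest that they are typical.

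\section{Related Work}

\paragraph{Prediction and Allocation.} Fischer-Abaigar, Kern and Perdomo \cite{FKP} obtain the exponent $\kappa_0$ in a Gaussian model of screening for the worst-off. Fischer-Abaigar, Aiken, Kern and Perdomo \cite{FAKP} compare policy levers empirically, in part because the available theory relies on specific models. We know of no earlier lower bound on the welfare gain from a partial improvement in prediction that covers arbitrary bounded outcome functions.

\paragraph{Boolean Functions.} The closest general result is the ``It Ain't Over Till It's Over'' theorem of Mossel, O'Donnell and Oleszkiewicz \cite{MOO}; see also \cite{EWW}. Reveal a random $s$ fraction of the inputs of a Boolean function with small enough influences and with mean bounded away from $0$ and $1$. The theorem says that the conditional mean exceeds $1-\alpha^{s/(1-s)+o(1)}$ with probability at most $\alpha$. In our language, this bounds the gain from \emph{perfect} prediction, $s'=1$, and the exponent is $\kappa_0$. Our exponent $\kappa$ tends to $\kappa_0$ as $s'\to1$. For every $s'<1$, however, thresholds are no longer extremal.

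\paragraph{Analysis.} Reverse hypercontractivity \cite{B82} and Wang's Harnack inequality \cite{W} limit how fast the smoothing of a \emph{nonnegative} function can decay. Using the latter in our argument gives only the exponent $s'/(s'-s)$. To do better we use the maximum principle in the complex plane. Arguments of this kind are standard in propagation of smallness and in control of the heat equation \cite{BM,DE}. The link between Hermite polynomials and ellipses is known from two-dimensional Coulomb gases \cite{DGIL}. The weights $p_n$ in our construction are the photon-number probabilities of a squeezed state \cite{Y}, and we approximate them by the quasi-powers method \cite{H}.

\section{Latent Score Model \& Arbitrary Outcomes}

This section presents the lower bounds on the value of prediction.

\subsection{Model Definition and Technical Preliminaries}

Fix $0<s<s'<1$ and put
\[
\Delta=s'-s,\qquad \tau=1-s',\qquad T=\Delta+\tau,\qquad \eta=\sqrt{\tau/T},\qquad h=\frac{\artanh\eta}{\eta}.
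\]
In this notation, $\kappa_0=1+s/T$ and $\kappa=1+hs/T$.

\begin{definition}[Latent Score Model]\label{def:model}
The features $x\sim\cN(0,I)$ form three blocks: $x_0$ is observed, $x_1$ can be collected, and $x_2$ is never observed. There are $k$ scores, $z=z_0+z_1+z_2\in\R^k$, where $z_i$ is a linear function of $x_i$ and
\[
z_0\sim\cN(0,sI),\qquad z_1\sim\cN(0,\Delta I),\qquad z_2\sim\cN(0,\tau I).
\]
The welfare improvement $w\in[0,1]$ satisfies $\E[w\mid x]=F(z)$ for a measurable $F:\R^k\to[0,1]$. The base rate is $b=\E w$. We allow $k$ to be countably infinite.
\end{definition}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $t_b=\Phi^{-1}(1-b)$. The probit model is the case $k=1$ and $w=\1\{z>t_b\}$. Our $s$ is the parameter $\gamma_s^2$ of \cite{P}.

\begin{definition}[Values and Ratio]
Let $V(\alpha)$ be the maximum of $\E[w\pi(x_0)]$ over $\{0,1\}$-valued policies with $\E\pi\le\alpha$. Define $V'(\alpha)$ in the same way for policies $\pi(x_0,x_1)$. For $0<\Delta_\alpha\le\alpha\le1/4$, set
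\[
g(\alpha)=V'(\alpha)-V(\alpha),\qquad \PAR=\frac{V(\alpha+\Delta_\alpha)-V(\alpha)}{g(\alpha)}.
\]
\end{definition}

\paragraph{Technical Preliminaries.} We write $Z$ for a standard Gaussian of the appropriate dimension, and $P_tG(y)=\E G(y+\sqrt tZ)$. The current and improved predictors are
\[
M=\E[w\mid x_0]=P_TF(z_0),\qquad M'=\E[w\mid x_0,x_1]=P_\tau F(z_0+z_1).
\]
If $|G|\le1$, then $|\nabla P_tG|\le t^{-1/2}$. In one dimension, the formula for the Gaussian kernel also shows that $P_tG$ extends to an entire function with
\begin{equation}\label{eq:entire}
|P_tG(x+iy)|\le e^{y^2/(2t)}.
\end{equation}

\begin{lemma}[Value of Access]\label{lem:access}
We have $(b-\alpha)\Delta_\alpha\le V(\alpha+\Delta_\alpha)-V(\alpha)\le\Delta_\alpha$.
\end{lemma}
\begin{proof}
It is optimal to treat the units with the largest $M$, so $V$ is the integral of the decreasing rearrangement of $M$. It is therefore concave, with slopes in $[0,1]$ and $V(1)=b$. Its average slope on $[\alpha,\alpha+\Delta_\alpha]$ is at least $(b-V(\alpha))/(1-\alpha)\ge b-\alpha$.
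\end{proof}

For the probit model, integrating the derivative computed in \cite[Appendix B]{P} gives
\begin{equation}\label{eq:probit}
g(\alpha)=\int_{\sqrt s}^{\sqrt{s'}}\frac{\phi(t_b)}{\sqrt{1-\gamma^2}}\,\phi\Big(\frac{t_\alpha-\gamma t_b}{\sqrt{1-\gamma^2}}\Big)\,d\gamma=\alpha^{\kappa_0+o(1)}.
\end{equation}

\subsection{The Prediction-Access Ratio for Arbitrary Outcomes}

If $F$ is constant then $g=0$, so some nondegeneracy is needed. We ask only that the current predictor explain some variance.

\begin{theorem}[Arbitrary Outcomes]\label{thm:lower}
For $0<s<s'<1$ and $v>0$, there is a constant $C=C(s,s',v)$ such that every latent score model with $\Var(M)\ge v$ satisfies, for all $\alpha\in(0,1/4]$,
\[
g(\alpha)\ge\alpha^{\kappa}e^{-C\sqrt{\log(1/\alpha)}},\qquad\text{and hence}\qquad \PAR\le\Delta_\alpha\,\alpha^{-\kappa}e^{C\sqrt{\log(1/\alpha)}}.
\]
\end{theorem}

\begin{theorem}[Monotone Outcomes]\label{thm:mono}
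Suppose in addition that $F$ is nondecreasing in each score. For every $\eps>0$ there is a constant $c=c(s,s',v,\eps)>0$ such that $g(\alpha)\ge c\,\alpha^{\kappa_0+\eps}$ for all $\alpha\in(0,1/4]$.
\end{theorem}

The main ingredient in Theorem~\ref{thm:lower} is the following inequality.

\begin{proposition}[Harnack Inequality for Signed Functions]\label{prop:signed}
For $v\in(0,1]$ there is a constant $C=C(\Delta,\tau,v)$ with the following property. Let $k$ be finite, let $G:\R^k\to[-1,1]$ be measurable, and let $m=P_\Delta|P_\tau G|$. If $m(y')\ge v$ and $|y-y'|\le R$, then
\[
m(y)\ge\exp\Big(-\frac{hR^2}{2T}-C(R+1)\Big).
\]
\end{proposition}

When $G\ge0$ we have $m=P_TG$, and the usual Harnack inequality gives this bound with $1$ in place of $h$. The factor $h$ is the price of cancellation.

\begin{proof}[Proof Sketch for Theorem~\ref{thm:lower}]
Let $q$ be the cutoff used by the improved planner, and take $G=F-q$. Then $m(y)$ is the expected distance of the improved prediction from the cutoff, for a unit with observed scores $y$. If $g(\alpha)$ is small, then $m$ is at most about $g(\alpha)/\alpha$ on a set of mass $\alpha/2$ near the current eligibility boundary. On the other hand, $m$ is of constant size on a set of constant mass. By Gaussian isoperimetry, these two sets come within distance $R\approx\sqrt{2s\log(1/\alpha)}$ in any dimension. Proposition~\ref{prop:signed} now gives $g(\alpha)/\alpha\ge\alpha^{hs/T+o(1)}$. Full proofs are in Appendix~\ref{app:lower}.
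\end{proof}

\paragraph{Discussion.} The table compares the probit exponent, the sharp exponent, and the exponent that the usual Harnack inequality would give when applied to $|P_\tau G|$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$s$ & $s'$ & $\kappa_0$ & $\kappa$ & $s'/(s'-s)$\\
\midrule
0.20 & 0.30 & 1.25 & 1.45 & 3\\
0.20 & 0.21 & 1.25 & 1.72 & 21\\
0.50 & 0.75 & 2 & 2.25 & 3\\
0.50 & 0.51 & 2 & 3.67 & 51\\
\bottomrule
\end{tabular}
\end{center}
The gap is widest for small improvements, which are the ones the ratio was designed to assess. The last column grows like $1/\Delta$, while the sharp exponent grows like $\log(1/\Delta)$.

\paragraph{Unequal Shares.} For finite $k$, Theorem~\ref{thm:lower} also holds if the covariances of $z_0,z_1,z_2$ only satisfy $\Sigma_0\preceq sI$, $\Sigma_1\succeq\Delta I$ and $\Sigma_2\succeq\tau I$. Reveal only an $\cN(0,\Delta I)$ summand of $z_1$, which can only lower $V'$, and average the excess noise in $z_1$ and $z_2$ into $F$. The proof uses the law of $z_0$ only through its lack of atoms and Lemma~\ref{lem:iso}. It has no atoms because $\Var(M)>0$ forces $\Sigma_0\neq0$. The lemma holds because $z_0$ is a $\sqrt s$-Lipschitz image of a standard Gaussian.

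\section{Hermite Model \& Extremal Outcomes}

To make prediction nearly worthless, we arrange two things. The improved prediction $M'$ never exceeds a ceiling $p$, and the current prediction $M$ is extremely close to $p$ on a set of mass $\alpha$. The probit model does this with $p=1$. We take $p$ slightly below $1$, which leaves room for $F$ to oscillate around $p$. The oscillations are too fine for either planner to exploit, and they cancel most of the Gaussian tail of the threshold.

\subsection{Model Definition and Technical Preliminaries}

Fix $\tilde\tau>\tau$, and define $\tilde T,\tilde\eta,\tilde h$ from $(\Delta,\tilde\tau)$ as $T,\eta,h$ were defined from $(\Delta,\tau)$. Let $H_n$ be the Hermite polynomials, orthonormal under $\cN(0,1)$.

\begin{definition}[Hermite Profile]\label{def:hermite}
Let $\rho=(1-\tilde\eta)/(1+\tilde\eta)$ and $\lambda=\sqrt{\Delta\tilde\eta}$. For $a>0$, let $n_a=a^2/(4\tilde T\tilde\eta)$ and
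\[
p_n(x)=\sqrt{1-\rho^2}\;\rho^nH_n(x/\lambda)^2\exp\Big(-\frac{\rho x^2}{(1+\rho)\lambda^2}\Big),\qquad f_a(x)=\sum_{n\ge n_a}p_n(x).
\]
\end{definition}

A translate of $f_a$ will be proportional to the shortfall $p-M'$. The next proposition says that $f_a$ is the smoothing of a function close to a two-sided threshold, but is far smaller near the origin than a smoothed threshold.

\begin{proposition}\label{prop:hermite}
There are constants $c,C>0$, depending on $\Delta,\tau,\tilde\tau$, such that for all large $a$ we can write $f_a=P_\tau G_a$, where
\begin{enumerate}
\item[(i)] $\big|G_a-P_{\tilde\tau-\tau}\1\{|\cdot|>a\}\big|\le\eps_a:=Ca^{-c}$ on $\R$;
\item[(ii)] $0\le f_a\le1$ on $\R$;
\item[(iii)] $P_\Delta f_a(y)\le\exp\big(-\tilde ha^2/(2\tilde T)+Ca\big)$ for $|y|\le1$.
\end{enumerate}
\end{proposition}

\subsection{The Prediction-Access Ratio for Extremal Outcomes}

\begin{theorem}[Extremal Outcomes]\label{thm:example}
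Fix $0<s<s'<1$ and $b\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $k=1$. There are finite unions of intervals $E_\alpha$ such that, as $\alpha\to0$, the outcome $w=\1\{z\in E_\alpha\}$ satisfies $\Pr[w\ne\1\{z>t_b\}]\to0$ and $g(\alpha)=\alpha^{\kappa+o(1)}$.
\item[(b)] For every $\eps>0$ there is a single model, with binary $w$ and countably many scores $z^{(0)},z^{(1)},\dots$, such that $\Pr[w\neq\1\{z^{(0)}>t_b\}]\le\eps$ and $g(\alpha)=\alpha^{\kappa+o(1)}$ as $\alpha\to0$.
\end{enumerate}
In both cases $\Var(M)$ stays bounded away from zero, and $\PAR=\Delta_\alpha\,\alpha^{-\kappa+o(1)}$.
\end{theorem}

\paragraph{Discussion.} Part (a) has the same features, score and observed shares as the probit model. The only change is that a half-line is replaced by a finite union of intervals. The base rate and the explained variance converge to their probit values, yet the ratio is larger by a factor $\alpha^{-(\kappa-\kappa_0)+o(1)}$. Part (b) shows that the effect does not depend on tuning the population to the level of access. We leave open whether a fixed model with finitely many scores can attain $\kappa$ for all small $\alpha$.

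The construction also shows that the coefficient of $R^2$ in Proposition~\ref{prop:signed} is sharp. Take $v=1/2$, $G=G_a/(1+\eps_a)$, $y=0$ and $y'=a+O(1)$. Then let $a\to\infty$ and $\tilde\tau\downarrow\tau$.

\begin{thebibliography}{99}\small
\bibitem{B75} C. Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 1975.
\bibitem{B82} C. Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180, 1982.
\bibitem{BM} N. Burq and I. Moyano. Propagation of smallness and control for heat equations. arXiv:1912.07402.
\bibitem{DE} J. Dard\'e and S. Ervedoza. On the cost of observability in small times for the one-dimensional heat equation. \emph{Analysis \& PDE} 12, 2019.
\bibitem{DGIL} P. Di Francesco, M. Gaudin, C. Itzykson and F. Lesage. Laughlin's wave functions, Coulomb gases and expansions of the discriminant. \emph{Int. J. Mod. Phys. A} 9, 1994.
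\bibitem{EWW} R. Eldan, A. Wigderson and P. Wu. An optimal ``it ain't over till it's over'' theorem. arXiv:2208.03450.
\bibitem{FAKP} U. Fischer-Abaigar, E. Aiken, C. Kern and J. C. Perdomo. On the meta-design of allocation problems. arXiv:2602.08786.
\bibitem{FKP} U. Fischer-Abaigar, C. Kern and J. C. Perdomo. The value of prediction in identifying the worst-off. arXiv:2501.19334.
\bibitem{H} H.-K. Hwang. On convergence rates in the central limit theorems for combinatorial structures. \emph{European J. Combin.} 19, 1998.
\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171, 2010.
\bibitem{P} J. C. Perdomo. The relative value of prediction in algorithmic decision making. \emph{ICML}, 2024. arXiv:2312.08511.
\bibitem{ST} V. N. Sudakov and B. S. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. \emph{J. Soviet Math.} 9, 1978.
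\bibitem{W} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields} 109, 1997.
\bibitem{Y} H. P. Yuen. Two-photon coherent states of the radiation field. \emph{Phys. Rev. A} 13, 1976.
\end{thebibliography}

\appendix
\section{Supporting Arguments for the Latent Score Model}\label{app:lower}

Write $\nu$ for the law of $z_0$, and $L=\log(1/\alpha)>1$. The constant $C$ may change from line to line. It never depends on $k$, $F$ or $\alpha$.

It is enough to treat finite $k$. If $k=\infty$, replace $F$ by its conditional expectation given the first $n$ scores. This preserves monotonicity and converges to $F$ in $L^2$, so $V$, $V'$ and $\Var(M)$ converge. The finite-dimensional bounds, applied with $v/2$, then pass to the limit.

\subsection{Signed Harnack Inequality: Proof of Proposition~\ref{prop:signed}}

\paragraph{Reduction to One Dimension.} After a translation and a rotation, $y=0$ and $y'=(r_0,0,\dots,0)$ with $0\le r_0\le R$. Let $u=P_\tau G$. For $x\in\R$, let $U(x)=\E|u(x,\sqrt\Delta Z')|$, where $Z'$ is standard Gaussian in $\R^{k-1}$. Then $0\le U\le1$ and
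\[
P_\Delta U(0)=m(y),\qquad P_\Delta U(r_0)=m(y')\ge v.
\]
By Chebyshev's inequality, there is a point $x_*$ with $|x_*|\le R+\sqrt{2\Delta/v}$ and $U(x_*)\ge v/2$. Define
\[
f_0(x)=\E\big[\operatorname{sign}\big(u(x_*,\sqrt\Delta Z')\big)\,u(x,\sqrt\Delta Z')\big].
\]
Then $|f_0|\le U$ and $f_0(x_*)\ge v/2$. By Fubini's theorem, $f_0=P_\tau G_0$ for a univariate function with $|G_0|\le1$.

\paragraph{A Pointwise Bound.} Let $r=v\sqrt\tau/4$, and let $f(x)$ be the average of $f_0$ over $[x-r,x+r]$. Since $|f_0'|\le\tau^{-1/2}$, we have $f(x_*)\ge v/4$. The function $f$ is again $P_\tau$ of a function bounded by $1$, so it satisfies \eqref{eq:entire} with $t=\tau$. For any $a>0$ and real $|x|\le a$,
\[
|f(x)|\le\frac1{2r}\int_{x-r}^{x+r}U\le m(y)\,\frac{\sqrt{2\pi\Delta}}{2r}\,e^{(|x|+r)^2/(2\Delta)}\le m(y)\,e^{C_1(a+1)}\,e^{x^2/(2\Delta)},
\]
where $C_1=C_1(\Delta,\tau,v)$.

\paragraph{Conclusion.} Let $c_0$ be the constant of Lemma~\ref{lem:ellipse}, and take $a=R+\sqrt{2\Delta/v}+\sqrt{\log(8/v)/c_0}$. If $m(y)e^{C_1(a+1)}\le e^{-ha^2/(2T)}$, that lemma gives $|f(x_*)|\le v/8$, a contradiction. Hence $m(y)\ge\exp(-ha^2/(2T)-C_1(a+1))$. Since $a-R$ is a constant, the proposition follows. \qed

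\subsection{Arbitrary Outcomes: Proof of Theorem~\ref{thm:lower}}

If $g(\alpha)\ge\alpha/4$, there is nothing to prove. Otherwise, let $A>0$ be any number with
\begin{equation}\label{eq:A}
4g(\alpha)/\alpha\le e^{-A^2}.
\end{equation}
It suffices to show that $A^2\le(hs/T)L+C\sqrt L$ for every such $A$.

\paragraph{A Formula for the Gain.} Let $q\in[0,1]$ be a $(1-\alpha)$-quantile of $M'$, so that $V'(\alpha)=\alpha q+\E(M'-q)_+$. Since $\nu$ has no atoms, the current planner has an optimal policy $\1\{z_0\in S\}$ with $\nu(S)=\alpha$. By the tower property, $V(\alpha)=\alpha q+\E[(M'-q)\1\{z_0\in S\}]$. Put
\[
u=P_\tau(F-q),\qquad m_\pm=P_\Delta(u_\pm),\qquad m=m_++m_-=P_\Delta|u|,
\]
where $u_\pm$ are the positive and negative parts of $u$. Subtracting the two values gives
\begin{equation}\label{eq:gain}
g(\alpha)=\int_{S^c}m_+\,d\nu+\int_Sm_-\,d\nu.
\end{equation}

\paragraph{A Set Where $m$ Is Small.} By \eqref{eq:A}, \eqref{eq:gain} and Markov's inequality, each of the sets
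\[
B_+=S^c\cap\{m_+>e^{-A^2}\},\qquad B_-=S\cap\{m_->e^{-A^2}\}
\]
has mass at most $\alpha/4$. Let $D$ be the open $\sqrt s$-neighborhood of $S\setminus B_-$. By Lemma~\ref{lem:iso}(a), $\nu(D)\ge2\alpha$. Therefore $D_0=D\setminus(S\cup B_+)$ has mass at least $\alpha/2$.

On $D_0$ we have $m_+\le e^{-A^2}$. Lemma~\ref{lem:harnack} gives $m_-\le\exp(-(A-C_0)_+^2)$ on all of $D$, where $C_0=\sqrt{s/(2\Delta)}$. Thus
\begin{equation}\label{eq:small}
m\le2\exp\big(-(A-C_0)_+^2\big)\ \text{ on }D_0,\qquad \nu(D_0)\ge\alpha/2.
\end{equation}

\paragraph{A Set Where $m$ Is Large.} Since $|M'-q|\le1$,
\[
\int m\,d\nu=\E|M'-q|\ge\E(M'-q)^2\ge\Var(M')\ge\Var(M)\ge v.
\]
As $m\le1$, the set $\{m\ge v/2\}$ has mass at least $v/2$.

\paragraph{Comparing the Two.} By Lemma~\ref{lem:iso}(b), there are points $y\in D_0$ and $y'$ with $m(y')\ge v/2$ and $|y-y'|\le\sqrt{2sL}+C$. Proposition~\ref{prop:signed}, applied to $G=F-q$, gives
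\[
m(y)\ge\exp\big(-(hs/T)L-C\sqrt L\big).
\]
Together with \eqref{eq:small}, this yields $(A-C_0)_+^2\le(hs/T)L+C\sqrt L$. The same bound then holds for $A^2$, with a larger $C$. The bound on the ratio follows from Lemma~\ref{lem:access}. \qed

\subsection{Monotone Outcomes: Proof of Theorem~\ref{thm:mono}}

Take $A,u,m,D_0$ as above, and let $J=P_TF$. The Gaussian Poincar\'e inequality gives $v\le s\int|\nabla J|^2d\nu$, while $|\nabla J|^2\le1/T$. Hence $\{|\nabla J|^2\ge v/(2s)\}$ has mass at least $vT/(2s)$. By Lemma~\ref{lem:iso}(b), it contains a point $y'$ within distance $\sqrt{2sL}+C$ of some $y\in D_0$.

The unit vector $\omega=\nabla J(y')/|\nabla J(y')|$ has nonnegative entries. Fix $\theta\in(0,\tau)$, and allow $C$ to depend on $\theta$. By monotonicity, $f=\sqrt\theta\,\partial_\omega P_\theta F$ takes values in $[0,1]$. Also, $P_{T-\theta}f=\sqrt\theta\,\partial_\omega J$, which is bounded below at $y'$. Lemma~\ref{lem:harnack} therefore gives
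\[
\partial_\omega J(y)\ge\exp\Big(-\frac{sL}{T-\theta}-C\sqrt L\Big).
\]
In the other direction, $J-q=P_\Delta u$ and $|u|\le1$, so H\"older's inequality gives
\[
\partial_\omega J(y)=\Delta^{-1/2}\,\E\big[u(y+\sqrt\Delta Z)\langle\omega,Z\rangle\big]\le C\,m(y)^{1-\theta}.
\]
Combining these bounds with \eqref{eq:small},
\[
A^2\le\frac{sL}{(1-\theta)(T-\theta)}+C\sqrt L.
\]
For $\theta$ small enough in terms of $\eps$, the right side is at most $(s/T+\eps)L+C$. Since $\kappa_0=1+s/T$, this proves the theorem. \qed

\subsection{Supporting Technical Lemmas}

The first lemma is the source of the constant $h$.

\begin{lemma}\label{lem:ellipse}
There is a constant $c_0=c_0(\Delta,\tau)>0$ with the following property. Let $a>0$, and let $f$ be an entire function with $|f(x+iy)|\le e^{y^2/(2\tau)}$ everywhere and
\[
|f(x)|\le\exp\Big(\frac{x^2}{2\Delta}-\frac{ha^2}{2T}\Big)\qquad\text{for }x\in[-a,a].
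\]
Then $|f(x)|\le\exp(-c_0(a-|x|)^2)$ for $x\in[-a,a]$.
\end{lemma}
\begin{proof}
Let $\ell=\artanh\eta$, so that $h=\ell\coth\ell$. Let $c=a/\cosh\ell$ and $K=a^2/(2T)$. Then
\[
\frac{c^2}{2\Delta}=\frac{c^2\sinh^2\ell}{2\tau}=K.
\]
We use elliptic coordinates $\zeta=c\cosh(r+i\theta)$ with $0\le r\le\ell$. The curve $r=0$ is the segment $[-c,c]$, and the curve $r=\ell$ is an ellipse with vertices $\pm a$. The function $\log|f(\zeta)|$ is subharmonic in $r+i\theta$ and periodic in $\theta$. By hypothesis, it is at most $K(\cos^2\theta-h)$ at $r=0$, and at most $K\sin^2\theta$ at $r=\ell$.

The harmonic function
\[
\Psi(r,\theta)=\frac12-(\ell-r)\coth\ell+\frac{\sinh(\ell-2r)}{2\sinh\ell}\cos2\theta
\]
equals $\cos^2\theta-h$ at $r=0$ and $\sin^2\theta$ at $r=\ell$. By the maximum principle, $\log|f|\le K\Psi$.

Suppose that $c\le|x|<a$, and write $|x|=c\cosh(\ell-\xi)$ with $0<\xi\le\ell$. At this point $\cos2\theta=1$, and
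\[
\Psi=-\sinh^2\xi+(\sinh\xi\cosh\xi-\xi)\coth\ell\le1-\xi\coth\xi,
\]
where we used $\coth\ell\le\coth\xi$. There is $c_1=c_1(\ell)>0$ with $\xi\coth\xi-1\ge c_1\xi^2$ on $(0,\ell]$. Moreover, $a-|x|\le c\,\xi\sinh\ell\le a\xi$. Hence $\log|f(x)|\le-c_1(a-|x|)^2/(2T)$.

For $|x|\le c$, the hypothesis gives $\log|f(x)|\le-(h-1)K$ directly. At $|x|=a$ we have $|f(x)|\le1$. So $c_0=\min\{c_1,h-1\}/(2T)$ works.
\end{proof}

The next lemma is a standard form of Wang's inequality \cite{W}.

\begin{lemma}\label{lem:harnack}
If $f:\R^k\to[0,1]$ is not almost everywhere zero, then $\sqrt{\log(1/P_tf)}$ is Lipschitz with constant $(2t)^{-1/2}$.
\end{lemma}
\begin{proof}
Let $P_tf(y)=e^{-B^2}$ and $d=|y-y'|/\sqrt{2t}$. We may assume that $0<d<B$. For $p>1$, a change of measure, H\"older's inequality and $f^p\le f$ give $P_tf(y')\le(P_tf(y))^{1/p}e^{d^2/(p-1)}$. The choice $p=B/(B-d)$ yields $P_tf(y')\le e^{-(B-d)^2}$. Now exchange $y$ and $y'$.
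\end{proof}

\begin{lemma}\label{lem:iso}
Let $E^r$ denote the open $r$-neighborhood of a measurable set $E$.
\begin{enumerate}
\item[(a)] If $\alpha\le1/4$ and $\nu(E)\ge3\alpha/4$, then $\nu(E^{\sqrt s})\ge2\alpha$.
\item[(b)] Two sets with masses at least $p_1,p_2\in(0,1)$ contain points at distance at most $\sqrt{2s\log(1/p_1)}+\sqrt{2s\log(1/p_2)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Gaussian isoperimetric inequality \cite{B75,ST} states that $\nu(E^r)\ge\Phi(\Phi^{-1}(\nu(E))+r/\sqrt s)$.

For (a), the ratio $\Phi(x+1)/\Phi(x)$ is decreasing, because $\Phi$ is log-concave. It exceeds $8/3$ at $x=\Phi^{-1}(3/16)>-1$, and hence also at $x=\Phi^{-1}(3\alpha/4)$.

For (b), let $u_i=\sqrt{2\log(1/p_i)}$, so that $\Phi(-u_i)<p_i$. The $\sqrt s(u_1+u_2)$-neighborhood of the first set has mass at least $\Phi(u_2)>1-p_2$, so it meets the second set.
\end{proof}

\section{Supporting Arguments for the Hermite Model}

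\subsection{The Hermite Profile: Proof of Proposition~\ref{prop:hermite}}

The parameters of Definition~\ref{def:hermite} satisfy
\begin{equation}\label{eq:params}
\frac{1-\rho}{1+\rho}=\tilde\eta,\qquad \frac{2\rho}{(1-\rho^2)\lambda^2}=\frac1{2\tilde\tau},\qquad \frac{\rho}{(1+\rho)^2\lambda^2}=\frac1{4\tilde T\tilde\eta}.
\end{equation}
We use Mehler's formula, which holds for all complex $\xi,\xi'$ and complex $|r|<1$:
\[
\sum_{n\ge0}r^nH_n(\xi)H_n(\xi')=\frac1{\sqrt{1-r^2}}\exp\Big(\frac{2r\xi\xi'-r^2(\xi^2+\xi'^2)}{2(1-r^2)}\Big).
\]

\paragraph{Range and Growth.} Taking $r=\rho$ and $\xi'=\xi$ gives $\sum_np_n(x)=1$. For real $x$ the terms are nonnegative, which proves (ii). Taking $\xi'=\bar\xi$ instead gives
\[
\sum_n|p_n(x+iy)|=\exp\Big(\Big(\frac{\rho}{1-\rho}+\frac{\rho}{1+\rho}\Big)\frac{y^2}{\lambda^2}\Big)=e^{y^2/(2\tilde\tau)}.
\]
The partial sums of $f_a$ are thus locally bounded. So $f_a$ is entire, and $|f_a(x+iy)|\le e^{y^2/(2\tilde\tau)}$.

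\paragraph{Size Near the Origin.} If $X\sim\cN(0,\Delta)$, then $X/\lambda\sim\cN(0,1/\tilde\eta)$. Since $\tilde\eta/2+\rho/(1+\rho)=1/2$, orthonormality gives
\[
\E p_n(X)=\sqrt{(1-\rho^2)\tilde\eta}\;\rho^n=(1-\rho)\rho^n.
\]
Now $\rho=e^{-2\artanh\tilde\eta}$, so $P_\Delta f_a(0)\le\rho^{n_a}=\exp(-\tilde ha^2/(2\tilde T))$. Lemma~\ref{lem:harnack} extends this to (iii).

\paragraph{Shape on the Real Line.} For real $x$, let $N$ be the random integer with $\Pr[N=n]=p_n(x)$, so that $f_a(x)=\Pr[N\ge n_a]$. For complex $\theta$ near $0$, Mehler's formula with $r=\rho e^\theta$ gives
\[
\E e^{\theta N}=\exp\big(x^2Q(\theta)+W(\theta)\big),\qquad Q(\theta)=\frac1{\lambda^2}\Big(\frac{\rho e^\theta}{1+\rho e^\theta}-\frac{\rho}{1+\rho}\Big).
\]
Here $W$ is analytic, vanishes at $0$, and does not depend on $x$. By \eqref{eq:params}, $Q'(0)=1/(4\tilde T\tilde\eta)$ and $Q''(0)=1/(4\tilde T)$.

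If $|x|\le a/2$, then $N$ has mean at most $n_a/4+O(1)$ and variance $O(a^2)$. Chebyshev's inequality gives $f_a(x)=O(a^{-2})$.

If $|x|\ge a/2$, let $Y=2\tilde T^{1/2}(N-x^2Q'(0))/|x|$. For $|t|\le c|x|$, Taylor expansion gives $\E e^{itY}=\exp(-t^2/2+O((|t|+|t|^3)/|x|))$. If $c$ is small enough, it follows that
\[
\big|\E e^{itY}-e^{-t^2/2}\big|\le C(|t|+|t|^3)e^{-t^2/4}/|x|
\]
in this range. By Esseen's smoothing inequality, the distribution function of $Y$ is uniformly within $O(1/a)$ of $\Phi$. Therefore
\[
f_a(x)=\Phi\Big(\frac{x^2-a^2}{2|x|\sqrt{\tilde\tau}}\Big)+O(1/a).
\]
The argument of $\Phi$ equals $u(1+\delta)$, where $u=(|x|-a)/\sqrt{\tilde\tau}$ and $|\delta|\le\min\{1/2,\sqrt{\tilde\tau}|u|/a\}$. Replacing it by $u$ costs at most $|u\delta|\phi(u/2)=O(1/a)$.

The two cases show that $d=f_a-P_{\tilde\tau}\1\{|\cdot|>a\}$ satisfies $|d|\le C/a$ on $\R$.

\paragraph{Undoing the Smoothing.} The function $d$ is entire, with $|d(x+iy)|\le2e^{y^2/(2\tilde\tau)}$. Fix $\vartheta\in(\tau/\tilde\tau,1)$. The three-lines theorem, on the strip between heights $0$ and $y/\vartheta$, gives
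\[
|d(x+iy)|\le2(C/a)^{1-\vartheta}e^{y^2/(2\vartheta\tilde\tau)}.
\]
Since $\vartheta\tilde\tau>\tau$, the function $d_*(x)=\E\,d(x+i\sqrt\tau Z)$ is well defined and is $O(a^{-(1-\vartheta)})$ uniformly on $\R$. It is real, by the symmetry of $Z$.

For independent $Z$ and $Z'$, the law of $Z'+iZ$ is invariant under rotations. The mean value property therefore gives $P_\tau d_*(x)=\E\,d(x+\sqrt\tau(Z'+iZ))=d(x)$. Hence $G_a=P_{\tilde\tau-\tau}\1\{|\cdot|>a\}+d_*$ satisfies $P_\tau G_a=f_a$ and (i). \qed

\subsection{Extremal Outcomes: Proof of Theorem~\ref{thm:example}}

The probit model has $\Var(M)>0$ and $b>0$. Both quantities are continuous under $L^1$ perturbations of $F$, so they stay bounded below for outcomes close enough to the probit one. By Theorem~\ref{thm:lower} and Lemma~\ref{lem:access}, it remains to construct such outcomes with $g(\alpha)\le\alpha^{\kappa-o(1)}$. We use the following observation:
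\begin{equation}\label{eq:ceiling}
\text{if }M'\le p\text{ almost surely and }\Pr[M\ge p-\beta]\ge\alpha,\text{ then }g(\alpha)\le\alpha\beta.
\end{equation}
Indeed, in that case $V'(\alpha)\le\alpha p$ and $V(\alpha)\ge\alpha(p-\beta)$.

\paragraph{One Score.} Fix $\eps>0$. Choose $\tilde\tau$ so close to $\tau$ that $1+\tilde hs/\tilde T>\kappa-\eps$, and that $F_*(z)=\Phi((z-t_b)/\sqrt{\tilde\tau-\tau})$ satisfies $\E|F_*(z)-\1\{z>t_b\}|<\eps$.

For small $\alpha$, choose $R>0$ with $\Pr[z_0\in[R,R+1]]=\alpha$. Then $R=\sqrt{2sL}+O(1)$. Let $a=R-t_b$ and
\[
F(z)=\frac{1+\eps_a-G_a(z-R)}{1+2\eps_a},\qquad p=\frac{1+\eps_a}{1+2\eps_a}.
\]
By Proposition~\ref{prop:hermite}(i), $F$ takes values in $[0,1]$ and converges pointwise to $F_*$ as $\alpha\to0$. By (ii), $M'\le p$ and $M\ge p-P_\Delta f_a(z_0-R)$. So (iii) and \eqref{eq:ceiling} give, for all small $\alpha$,
\begin{equation}\label{eq:strict}
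g(\alpha)\le\alpha^{1+\tilde hs/\tilde T}e^{O(\sqrt L)}<\alpha^{\kappa-\eps},\qquad \E|F(z)-\1\{z>t_b\}|<\eps.
\end{equation}

Next we replace $F$ by an indicator. Cut $[-n,n]$ into intervals of length $1/n$. From each interval $I$ keep a subinterval of length $\int_IF$, and let $E^{(n)}$ be the union of these. Then $\int\psi\1_{E^{(n)}}\to\int\psi F$ for every $\psi\in L^1(\R)$.

It follows that both predictors converge pointwise and boundedly, so $V(\alpha)$ and $V'(\alpha)$ converge. The second quantity in \eqref{eq:strict} converges as well, since it is affine in $F$ for $0\le F\le1$. Thus both strict inequalities hold for $\1_{E^{(n)}}$ when $n$ is large. Letting $\eps\to0$ slowly as $\alpha\to0$ proves (a).

\paragraph{One Population.} We give each scale its own score. Fix a small $\delta>0$, and index the scores other than $z^{(0)}$ by pairs $j=(i,n)$ with $i\ge1$ and $n\ge0$. For each $j$, apply Proposition~\ref{prop:hermite} with
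\[
\tilde\tau=\tau+1/i,\qquad a=a_j=A_i(1+1/i)^n,
\]
where $A_i$ is a large number chosen below. Denote the resulting objects by $G_j,f_j,\eps_j$ and $\tilde h_i,\tilde T_i$. Put $R_j=a_j+\sqrt{a_j}$ and $X_j=G_j(z^{(j)}-R_j)$. By (i),
\[
-\eps_j\le X_j\le1+\eps_j,\qquad \E|1-X_j|\le\eps_j+\Pr\big[\sqrt{1+1/i}\,Z\ge\sqrt{a_j}\big]\le\eps_j+e^{-a_j/4}.
\]
For fixed $i$, the errors $\eps_j$ decay as a power of $a_j$. We can therefore choose the $A_i$ so large that $\sum_j(\eps_j+e^{-a_j/4})\le\delta$.

The product $\Gamma=\1\{z^{(0)}\le t_b\}\prod_jX_j$ then converges almost surely, and its partial products are bounded in absolute value by $e^\delta$. If $\Gamma$ is negative, then some factor lies in $[-\delta,0)$. Hence $\Gamma\in[-\delta e^\delta,e^\delta]$. Telescoping gives $\E|1-\prod_jX_j|\le\delta e^\delta$. Set
\[
F=\frac{e^\delta-\Gamma}{(1+\delta)e^\delta}\in[0,1],\qquad p=\frac1{1+\delta},
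\]
with $F=0$ on the null set where the product diverges. Given $x$, let $w$ be Bernoulli with mean $F(z)$. Then $\Pr[w\ne\1\{z^{(0)}>t_b\}]=O(\delta)$, which is at most $\eps$ for small $\delta$.

By independence and bounded convergence,
\[
\E[\Gamma\mid x_0,x_1]=\Pr[z^{(0)}\le t_b\mid x_0,x_1]\prod_jf_j\big(z_0^{(j)}+z_1^{(j)}-R_j\big).
\]
Every factor lies in $[0,1]$ by (ii). Therefore $M'\le p$, and $M\ge p-P_\Delta f_j(z_0^{(j)}-R_j)$ for every $j$.

Now fix $i$. For small $\alpha$, let $n$ be the largest integer for which $j=(i,n)$ satisfies $\Pr[z_0^{(j)}\in[R_j,R_j+1]]\ge\alpha$. By maximality, $a_j\ge(1-o(1))\sqrt{2sL}/(1+1/i)$. Applying (iii) and \eqref{eq:ceiling},
\[
\liminf_{\alpha\to0}\frac{\log(1/g(\alpha))}{\log(1/\alpha)}\ge1+\frac{\tilde h_i\,s}{\tilde T_i\,(1+1/i)^2}.
\]
This holds for every $i$, and the right side tends to $\kappa$ as $i\to\infty$. This proves (b). \qed

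\end{document}
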